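\documentclass[runningheads,a4paper]{llncs}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algcompatible}

\newcommand{\bac}{\backslash}
\newcommand{\seb}{\subseteq}
\newcommand{\matR}{\mathbb R}
\newcommand{\cF}{{\cal F}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cW}{{\cal W}}

\begin{document}

\mainmatter

\title{An Exchange Argument for the Decisive Problem\\in Regular and Weighted Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Polym\'eris and Riquelme proved that, given the minimal winning coalitions of a simple game, one can decide in polynomial time whether the game is weighted and decisive, or weighted and strong.
Their proof recognizes linearity, orders the players, dualizes the resulting regular game and solves a linear program.
We give a short proof that omits the first three stages. For every simple game, nonnegative weights and a quota represent the game as soon as they are correct on an explicit, polynomially long list of coalitions, defined without any order of the players.
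Only linear programming is assumed.
The same argument recognizes weighted and homogeneous games, and decides decisiveness of regular games, from the same input.
We also give short proofs, based on known constructions, of the quasi-polynomial bound for arbitrary simple games and of the reduction to regular games given by their shift-minimal winning coalitions.
\end{abstract}

%----------------------------------
\section{Introduction}

A {\em simple game} models a voting body by declaring which coalitions of its players win.
The game is {\em strong} if, whenever the players divide into two camps, at least one camp wins, and {\em decisive} if exactly one does.
It is {\em weighted} if winning means that the weights of the members reach a quota.
Weighted games that are strong are called {\em sub-majority} games, and those that are decisive are called {\em majority} games.
We are interested in recognizing these properties from the list of minimal winning coalitions.

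In \cite{FMOS11} it was conjectured that recognizing majority games from this list is {\em coNP}-complete.
Polym\'eris and Riquelme \cite[Theorem 2]{PR13} showed instead that majority and sub-majority games can be recognized in polynomial time.
This is the theorem whose proof we simplify, together with its companion for weighted and homogeneous games \cite[Theorem 1]{PR13}.

The proof in \cite{PR13} follows the route by which Peled and Simeone \cite{PS85} recognized weighted games.
One decides whether some order of the players makes the game regular, and finds that order \cite{Mak02}.
With the order one generates the maximal losing coalitions \cite{PS85,PS94}, and then a linear program separates them from the minimal winning ones.
The simplest version that we know uses the shorter dualization of Crama \cite{Cra87} and of Bertolazzi and Sassano \cite{BS87}, but has the same stages; see \cite{CH11,SSW23}.

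Here the linear program is written down at once, for an arbitrary simple game.
Take a minimal winning coalition and remove one member. Record each coalition obtained by putting another player in the vacant place, and record also the set of all players who fail to restore a win.
We show that weights which are correct on these coalitions are correct on all coalitions.
The proof considers the weakest player outside a maximal losing coalition, an idea that belongs to the dualization of regular games \cite{Cra87,BS87}.
What we add, and have not found in earlier work, is a list of constraints that mentions no order, so that a solution of the program can itself say who is weakest.
The proof of the main theorem then needs neither the notion of regularity nor any algorithm for regular games. Its only external ingredient is the polynomial solvability of linear inequalities \cite{Kha79}.

Section 2 fixes the notation.
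Section 3 proves that decisiveness of arbitrary simple games can be decided in quasi-polynomial time, by a known halving method.
Section 4 contains the new proof; it depends only on Section 2.
Section 5 gives a shorter verification of the reduction in \cite[Theorem 3]{PR13}.
Section 6 closes with a comparison.

%----------------------------------
\section{Hypergraphs and simple games}

\begin{definition}
A {\em hypergraph} over a finite set $A$ is a family $\cF$ of subsets of $A$, and $\mu(\cF)$ is the family of its inclusion-minimal members.
A {\em simple game} is a pair $\Gamma:=(A,\cW)$ where $\cW$ is a hypergraph over $A$ closed under taking supersets.
A coalition $Z\seb A$ {\em wins} if $Z\in\cW$, and {\em loses} otherwise. The game is:
\begin{itemize}
\item {\em proper}, if the complement of every winning coalition loses;
\item {\em strong}, if the complement of every losing coalition wins;
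\item {\em decisive}, if it is proper and strong.
\end{itemize}
\end{definition}

Throughout, $\cH:=\mu(\cW)$, $n:=|A|$ and $m:=|\cH|$.
Unless stated otherwise, the input is the incidence matrix of $\cH$, of size $N:=nm$.
We leave aside the game $\cW=\emptyset$, for which all our questions are trivial; so $A$ wins. The empty coalition is allowed to win.
For any players $a,b$ we write $X-b:=X\bac\{b\}$ and $X+a:=X\cup\{a\}$, and we read $X-b+a$ from left to right.

A coalition wins iff it contains a member of $\cH$, which can be checked in polynomial time.
By monotonicity, it suffices to check properness on the minimal winning coalitions, and strongness on the maximal losing ones.
In particular, properness can be decided in polynomial time.
We need one standard observation.

\begin{lemma}\label{lem:basic}
If $Y$ is a maximal losing coalition and $b\in A\bac Y$, then some $X\in\cH$ satisfies $b\in X$ and $X-b\seb Y$.
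\end{lemma}

\begin{proof}
The coalition $Y+b$ wins, so it contains some $X\in\cH$; and $b\in X$ because $Y$ loses. \qed
\end{proof}

%----------------------------------
\section{Decisiveness in simple games}

In \cite[Corollary 1]{PR13} the next bound is obtained by citing Fredman and Khachiyan \cite{FK96}.
We include a direct proof. Its method is not ours: it is the halving method of Gaur, of Boros and Makino \cite{BM09} and of Gottlob and Malizia \cite{GM18}, written for a single hypergraph. See \cite{GM18} for its history.

\begin{proposition}\label{prop:quasi}
Given $\cH$, decisiveness of a simple game can be decided in time $N^{O(\log N)}$.
\end{proposition}

\begin{proof}
After testing properness, we may assume that any two winning coalitions meet.
It remains to look for a {\em split}, i.e.\ a coalition that loses together with its complement.
For $D\seb A$, let $\cH_D:=\{X\in\cH;\ X\cap D=\emptyset\}$, and let $M_D$ be the set of players that belong to more than half of the members of $\cH_D$.

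Search recursively, starting from $D=\emptyset$. At $D$, test whether $D$ or $M_D$ is a split.
If neither is, and $\cH_D\neq\emptyset$, visit every $D\cup S$ with $|\cH_{D\cup S}|\leq|\cH_D|/2$, where $S$ is a singleton or a set $X-b$ with $b\in X\in\cH$.
The depth is at most $1+\log_2 m$ and each node has at most $n+nm$ children, which gives the time bound.

Suppose that a split exists, and enlarge it to a maximal losing coalition $Y$, which is again a split.
It suffices to show that a node $D\seb Y$ either finds a split or has a child contained in $Y$.
If $\cH_D=\emptyset$, then $D$ is a split. If $M_D=A\bac Y$, then $M_D$ is one.
Otherwise some player $b$ lies in both or in neither of $M_D$ and $Y$.
If $b$ lies in both, take $S:=\{b\}$.
If $b$ lies in neither, take $S:=X-b\seb Y$ from Lemma~\ref{lem:basic}. Every member of $\cH_{D\cup S}$ meets $X$, hence contains $b$, and at most half of the members of $\cH_D$ do so. \qed
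\end{proof}

Longer arguments give better exponents \cite{FK96,EGR26}.

%----------------------------------
\section{Regular and weighted games}

\begin{definition}
Let $p:A\to\matR_{\geq0}$ and $q\in\matR_{\geq0}$, and put $p(Z):=\sum_{a\in Z}p(a)$.
The pair $(q,p)$ is {\em correct on} $Z\seb A$ if $Z$ wins and $p(Z)\geq q$, or $Z$ loses and $p(Z)<q$.
It {\em represents} $\Gamma$ if it is correct on every coalition.

A game is {\em weighted} if it has a representation, and {\em homogeneous} if it has one with $p(X)=q$ for all $X\in\cH$.
A weighted game is {\em sub-majority} if it is strong, and {\em majority} if it is decisive.
\end{definition}

\begin{definition}
The {\em test family} $\cT$ of a simple game consists of:
\begin{itemize}
\item the members of $\cH$;
\item the {\em exchanges} $X-b+a$, for $b\in X\in\cH$ and $a\in A\bac X$;
\item the {\em closures} $C(X,b):=\{a\in A;\ X-b+a \mbox{ loses}\}$, for $b\in X\in\cH$.
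\end{itemize}
\end{definition}

The family $\cT$ has at most $m(n^2+1)$ members. They can be listed, and marked as winning or losing, in polynomial time.
The names are borrowed from matroid theory: if $\cH$ is the family of bases of a matroid, then $C(X,b)$ is the hyperplane spanned by $X-b$.

\begin{lemma}\label{lem:exchange}
Suppose that $p:A\to\matR$ is such that every exchange $X-b+a$ with $p(a)\geq p(b)$ wins. Then every maximal losing coalition is a closure.
\end{lemma}

\begin{proof}
Let $Y$ be maximal losing. Choose $b\in A\bac Y$ with the least $p(b)$, and take $X$ from Lemma~\ref{lem:basic}.
If $a\in Y$, then $X-b+a\seb Y$ loses.
If $a\notin Y$, then $X-b+a$ is either $X$ or an exchange with $p(a)\geq p(b)$, so it wins.
Hence $Y=C(X,b)$. \qed
\end{proof}

\begin{theorem}\label{thm:test}
Let $\Gamma$ be any simple game, and let a nonnegative pair $(q,p)$ be correct on every member of $\cT$.
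Then $\cT$ contains all maximal losing coalitions, and $(q,p)$ represents $\Gamma$.
\end{theorem}

\begin{proof}
An exchange $X-b+a$ with $p(a)\geq p(b)$ has weight at least $p(X)\geq q$. It belongs to $\cT$, so it wins.
By Lemma~\ref{lem:exchange}, all maximal losing coalitions belong to $\cT$.
Thus $(q,p)$ is correct on the minimal winning and on the maximal losing coalitions. Since $p\geq0$, it is correct on all coalitions. \qed
\end{proof}

The main theorem, which comprises Theorems 1 and 2 of \cite{PR13}, follows.
We use Khachiyan's theorem \cite{Kha79}: feasibility of a system of linear inequalities with integer coefficients can be decided in time polynomial in its binary length.

\begin{theorem}\label{thm:main}
Given the minimal winning coalitions of a simple game, one can decide in polynomial time whether it is weighted, whether it is homogeneous, whether it is sub-majority and whether it is majority.
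\end{theorem}

\begin{proof}
Consider the following system in the nonnegative unknowns $q$ and $p(a)$, $a\in A$:
\begin{equation}\label{eq:lp}
p(Z)\geq q\quad (Z\in\cT\cap\cW),\qquad\qquad p(Z)\leq q-1\quad (Z\in\cT\bac\cW).
\end{equation}
Any representation, multiplied by a large constant, is a solution; and by Theorem~\ref{thm:test} any solution is a representation.
So $\Gamma$ is weighted iff \eqref{eq:lp} is feasible, and homogeneous iff it is feasible together with the equations $p(X)=q$, $X\in\cH$.
Both systems have polynomial size.

If \eqref{eq:lp} is feasible, then $\cT$ contains all maximal losing coalitions, so $\Gamma$ is strong iff every losing member of $\cT$ has a winning complement.
Properness is checked on $\cH$. Algorithm~\ref{alg} collects these tests. \qed
\end{proof}

\begin{algorithm}
\caption{MajorityByExchanges}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The family $\cH$ of minimal winning coalitions of a simple game $\Gamma$.
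\ENSURE ``Yes'' exactly when $\Gamma$ is majority (sub-majority, if Step 3 is omitted).
\STATE List $\cT$; \textbf{if} system \eqref{eq:lp} is infeasible, \textbf{then} return ``No'';
\STATE \textbf{If} $Z$ and $A\bac Z$ both lose for some $Z\in\cT$, \textbf{then} return ``No'';
\STATE \textbf{If} $A\bac X$ wins for some $X\in\cH$, \textbf{then} return ``No'';
\STATE \textbf{Return} ``Yes''.
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $A:=\{4,3,2,1\}$, with weights $2,1,1,1$ and quota $3$. The table shows incidence vectors.

\begin{center}
\begin{tabular}{|c|c|c|}\hline
~$\cH$~ & ~losing closures~ & ~winning closure~\\ \hline
~$1100$~ & $0011$ & $0111$\\
$1010$ & $0101$ & \\
$1001$ & $0110$ & \\
$0111$ & $1000$ & \\ \hline
\end{tabular}
\end{center}

The losing closures are the complements of the members of $\cH$, so this is a majority game.
The closure $C(\{4,3\},4)=\{3,2,1\}$ wins, and it simply enters \eqref{eq:lp} as a winning coalition.
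\end{example}

Regularity has played no role so far. The statement of \cite{PR13} about regular and linear games is a second consequence of Lemma~\ref{lem:exchange}.

\begin{definition}
Given a linear order on $A$, an {\em increasing shift} replaces $Z$ by $Z-b+a$, where $b\in Z$, $a\notin Z$ and $a>b$.
A simple game is {\em regular} for this order if increasing shifts preserve winning. It is {\em linear} if it is regular for some order.
\end{definition}

\begin{corollary}\label{cor:linear}
Given the minimal winning coalitions of a linear game, its strongness and decisiveness can be decided in polynomial time, without finding an order.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:exchange} with $p(a)$ the position of $a$ in an order that makes the game regular.
Then $\cT$ contains all maximal losing coalitions, so Step 2 of Algorithm~\ref{alg} tests strongness. Step 3 tests properness. \qed
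\end{proof}

If linearity is not known in advance, it can be read off the exchanges, in the usual way.
Draw an arc from $a$ to $b$ for each losing exchange $X-b+a$.
An order makes the game regular iff $a<b$ for all these arcs. Necessity is clear. For sufficiency, an increasing shift of a coalition $Z\supseteq X\in\cH$ contains either $X$ or an increasing shift of $X$.
So the game is linear iff this digraph is acyclic.

%----------------------------------
\section{Shift-minimal specification of regular games}

Regular games admit a shorter description than $\cH$, and Corollary~\ref{cor:linear} does not apply to that input.
In this section the players are positive integers in their natural order, and $A=\{n,\ldots,1\}$.

\begin{definition}
To {\em raise} a coalition is to add one player or to perform one increasing shift; to {\em lower} it is the reverse operation.
We write $X\seb' Z$ if a possibly empty sequence of raises leads from $X$ to $Z$.
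For a regular game $(A,\cW)$, the $\seb'$-minimal members of $\cW$ are called {\em shift-minimal}, and they form the family $\mu'(\cW)$.
\end{definition}

Regular games are exactly the families closed under raising. Hence a winning coalition is shift-minimal iff no single lowering of it wins.

Moreover, $X\seb'Z$ iff $|X|\leq|Z|$ and, for all $i\leq|X|$, the $i$-th largest member of $X$ is at most the $i$-th largest member of $Z$.
Indeed, raising $Z$ preserves this condition; conversely, if it holds, move the members of $X$ to their counterparts in $Z$, largest first, and add the remaining players.
So $\seb'$ is the shift order of \cite{PR13}, and whether a coalition wins can be decided from $\mu'(\cW)$ in polynomial time.

The game in the next proof is the one constructed in \cite[Theorem 3]{PR13}, where it is defined by generators and analyzed through transversals for the shift order.
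We describe it instead as a weighted vote whose ties are broken by $\Gamma$.

\begin{theorem}\label{thm:reduction}
From the minimal winning coalitions of a simple game $\Gamma$ one can compute in polynomial time the shift-minimal winning coalitions, at most $m+n$ in number, of a regular game $\Gamma'$ on $2n$ players, such that $\Gamma'$ is proper iff $\Gamma$ is proper, and strong iff $\Gamma$ is strong.
\end{theorem}

\begin{proof}
Divide $A':=\{2n,\ldots,1\}$ into the pairs $P_a:=\{2a,2a-1\}$, and give both players of $P_a$ the weight $2^a$.
Writing $w$ for these weights and $h:=w(A')/2$, we have
\[ w(Z)-h=\sum_{a\in A}\bigl(|Z\cap P_a|-1\bigr)2^a . \]
The highest nonzero term determines the sign. So the ties, where $w(Z)=h$, are exactly the coalitions
$T(X):=\{2a;\ a\in X\}\cup\{2a-1;\ a\in A\bac X\}$ with $X\seb A$. Define $\Gamma':=(A',\cW')$ by
\[ \cW':=\{Z\seb A';\ w(Z)>h\}\ \cup\ \{T(X);\ X\in\cW\}. \]

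A raise within $P_a$ preserves the weight, and turns a tie $T(X)$ into $T(X+a)$. Every other raise strictly increases the weight. So $\Gamma'$ is a regular game.
If $Z$ is not a tie, exactly one of $Z$ and $A'\bac Z$ wins, while for ties $A'\bac T(X)=T(A\bac X)$.
So $\Gamma'$ is proper iff $\Gamma$ is, and strong iff $\Gamma$ is.

Now let $Z\in\mu'(\cW')$. If $Z=T(X)$, then $X\in\cH$, since $T(X-a)$ is a lowering of $Z$ for every $a\in X$.
Otherwise, let $P_a$ be the highest pair with $|Z\cap P_a|\neq1$; then $P_a\seb Z$.
Deleting the players below $P_a$, and taking the lower player in each higher pair, leads to the winning coalition $Z^a:=P_a\cup\{2c-1;\ a<c\leq n\}$. Hence $Z=Z^a$.
So $\mu'(\cW')$ is obtained from the $m+n$ winning coalitions $T(X)$, $X\in\cH$, and $Z^a$, $a\in A$, by discarding those with a winning lowering.
By the definition of $\cW'$, this takes polynomial time. \qed
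\end{proof}

\begin{corollary}
Strongness is coNP-complete for simple games given by $\mu(\cW)$, and for regular games given by $\mu'(\cW)$.
A polynomial algorithm for decisiveness on the latter input would yield one on the former.
\end{corollary}

\begin{proof}
For both inputs, a coalition that loses together with its complement certifies that the game is not strong.
The {\em set splitting} problem asks, for a hypergraph $\cF$ over $A$, whether there is a $Z\seb A$ such that neither $Z$ nor $A\bac Z$ contains a member of $\cF$; it is {\em NP}-complete \cite{GJ79}.
As observed in \cite{FMOS11}, this asks whether the game with minimal winning coalitions $\mu(\cF)$ fails to be strong.
Theorem~\ref{thm:reduction} gives the remaining claims. \qed
\end{proof}

%----------------------------------
\section{Conclusions}

The earlier proofs first establish that the game is regular for a suitable order, because they need that order to write down the losing constraints.
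The closures supply those constraints with no order, and the exchanges make any feasible solution a certificate that none is missing.
What remains of the proof of Theorem~\ref{thm:main} is the choice of one player in Lemma~\ref{lem:exchange}, and a linear program.

The gain is in the argument and not in the running time: system \eqref{eq:lp} has $O(n^2m)$ constraints, against $O(nm)$ for the classical one.
Like its predecessors, the proof relies on linear programming to recognize weightedness. For games known to be linear, and in particular for games known to be weighted, Corollary~\ref{cor:linear} decides decisiveness by inspecting $\cT$ alone.

%----------------------------------
\end{document}
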